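# A Short Proof of the Atomic Recovery Theorem for Multi-view Subspace-Preserving Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering and classification depend on representing each sample by samples of its own class. Wang (2024) proved that joint sparse representation does this for all multi-view samples exactly when the data satisfy the Atomic Recovery Property (ARP). That proof, like the earlier argument of Elhamifar and Vidal, treats sufficiency and necessity by separate contradictions involving optimal solutions. In this paper, we give a short direct proof. Sorting the representations of a sample by the contribution of the other classes turns its recovery into one family of inequalities. The ARP inequalities belong to these families, and they imply the rest by the triangle inequality. The same observation gives an exact condition for multi-view sparse subspace clustering.

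## 1 Introduction

High-dimensional data from several classes are often modeled by a union of low-dimensional subspaces, one for each class. The class of a sample can then be read from any representation that uses only samples of that class. Subspace-preserving recovery asks when norm minimization finds such a representation.

### 1.1 Single-view Subspace-Preserving Recovery

For one view, ℓ₁ minimization succeeds on a whole subspace exactly when each of its nonzero points is strictly cheaper to represent from inside the class than from outside it. This is due to [Elhamifar and Vidal, 2013], and is stated in this form in [You and Vidal, 2015, Theorem 3]. A block-sparse version appears in [Elhamifar and Vidal, 2012]. Later exact conditions use dual certificates [Robinson *et al.*, 2019] or the nullspace of the data matrix [Kaba *et al.*, 2021].

### 1.2 Multi-view Subspace-Preserving Recovery

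The Joint Sparse Representation (JSR) model [Shekhar *et al.*, 2013] couples several views by penalizing the rows of a common coefficient matrix. Wang [2024] introduced ARP and showed that it is necessary and sufficient for JSR to be subspace-preserving. That result, Theorem 1 of [Wang, 2024], is our subject. Guarantees for a regularized model were later obtained in [Wang *et al.*, 2025].

### 1.3 Paper Contributions

1. We prove Wang's theorem at full strength, obtaining both directions from one observation. The proof needs no auxiliary lemma, argument by contradiction, or duality.
2. The observation is an exact recovery criterion for an individual sample. We apply it to multi-view subspace clustering.

### 1.4 Paper Organization

Section 2 states the problem. Section 3 gives the proof and compares it with earlier ones. Section 4 treats clustering, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

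### 2.1 Notations

Let $[N]=\{1,\dots,N\}$. A multi-view vector is a tuple $\mathbf y=(\mathbf y^1,\dots,\mathbf y^V)$ with $\mathbf y^v\in\mathbb R^{d_v}$, and such tuples are added view by view. For $\mathbf C\in\mathbb R^{N\times V}$, the set $\operatorname{rowsupp}(\mathbf C)$ indexes its nonzero rows. We call $\|\mathbf C\|_{1,2}=\sum_{i=1}^N\|\mathbf C(i,:)\|_2$ the *cost* of $\mathbf C$. Table 1 lists the remaining notation.

| Notation | Description |
|---|---|
| $N$, $V$, $K$ | numbers of samples, views and classes |
| $\mathbf A^v\in\mathbb R^{d_v\times N}$ | data matrix of view $v$ |
| $\mathcal S_k^v\subset\mathbb R^{d_v}$ | subspace of class $k$ in view $v$ |
| $\mathcal S_k$ | the linear space $\mathcal S_k^1\times\cdots\times\mathcal S_k^V$ |
| $\mathcal I_k$, $\mathcal I_{-k}$ | indices of class $k$, and their complement in $[N]$ |

Table 1: Notation.

### 2.2 Multi-view Subspace-Preserving Recovery

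Our only assumption on the data is that the columns of $\mathbf A^v$ indexed by $\mathcal I_k$ lie in $\mathcal S_k^v$.

A matrix $\mathbf C$ *represents* $\mathbf y$ if $\mathbf y^v=\mathbf A^v\mathbf C(:,v)$ for all $v\in[V]$. A group of its rows represents the vector obtained by setting the other rows to zero. The JSR model is

$$
\min_{\mathbf C\in\mathbb R^{N\times V}}\|\mathbf C\|_{1,2}\quad\text{s.t.}\quad \mathbf C\text{ represents }\mathbf y. \tag{1}
$$

**Definition 1.** *A representation $\mathbf C$ of $\mathbf y\in\mathcal S_k$ is a Multi-view Subspace-Preserving Representation (MSPR) if $\operatorname{rowsupp}(\mathbf C)\subset\mathcal I_k$* [Wang, 2024]. *We say that $\mathbf y\in\mathcal S_k$ is recovered if (1) has a solution and every solution is an MSPR.*

When the samples of each class span its subspace in every view, the existence of a solution is automatic.

## 3 Main Results

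We first recall the two norms that ARP compares, and then prove the theorem.

### 3.1 Multi-view Atomic Norm

**Definition 2.** [Wang, 2024] *The multi-view atomic norms of $\mathbf x$ with respect to the samples inside and outside class $k$ are*

$$
\begin{aligned}
p_k(\mathbf x)&=\inf\{\|\mathbf C\|_{1,2}:\ \mathbf C\text{ represents }\mathbf x,\ \operatorname{rowsupp}(\mathbf C)\subset\mathcal I_k\},\\
q_k(\mathbf x)&=\inf\{\|\mathbf C\|_{1,2}:\ \mathbf C\text{ represents }\mathbf x,\ \operatorname{rowsupp}(\mathbf C)\subset\mathcal I_{-k}\},
\end{aligned}
$$

*where $\inf\emptyset=+\infty$.*

Both vanish at $\mathbf 0$. Each infimum is attained when finite, since it minimizes a norm over a finite-dimensional affine space. Both satisfy the triangle inequality, since the sum of two representations represents the sum of the vectors and costs at most the sum of their costs.

**Remark 1.** Wang writes these norms as $\|\cdot\|_{\dot{\mathcal A}_k}$ and $\|\cdot\|_{\dot{\mathcal A}_{-k}}$, and lists every sample with both signs. The values are the same, because merging the coefficient vectors of two opposite atoms into their difference does not increase the cost.

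### 3.2 Atomic Recovery Property

**Definition 3.** *(Atomic Recovery Property, ARP)* [Wang, 2024] *The data satisfy ARP if, for every $k\in[K]$,*

$$
p_k(\mathbf y)<q_k(\mathbf y)\qquad\text{for all }\mathbf y\in\mathcal S_k\setminus\{\mathbf 0\}. \tag{2}
$$

**Theorem 1.** [Wang, 2024] *Every $\mathbf y\in\mathcal S_k\setminus\{\mathbf 0\}$ is recovered, for every $k\in[K]$, if and only if the data satisfy ARP.*

*Proof.* Fix $k$ and let $\mathbf y\in\mathcal S_k\setminus\{\mathbf 0\}$. Sort the representations of $\mathbf y$ by the vector $\mathbf r$ that their rows in $\mathcal I_{-k}$ represent. The rows in $\mathcal I_k$ then represent $\mathbf y-\mathbf r$, so $\mathbf y-\mathbf r\in\mathcal S_k$ and hence $\mathbf r\in\mathcal S_k$. For fixed $\mathbf r$, the two groups of rows are chosen independently and their costs add. The least cost is therefore $p_k(\mathbf y-\mathbf r)+q_k(\mathbf r)$, and it is attained when finite.

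For $\mathbf r=\mathbf 0$, the cheapest choice of the rows in $\mathcal I_{-k}$ is zero, so the cheapest representations are MSPRs. For $\mathbf r\neq\mathbf 0$, no representation is an MSPR. Thus $\mathbf y$ is recovered exactly when $\mathbf r=\mathbf 0$ is strictly cheapest, that is,

$$
p_k(\mathbf y)<p_k(\mathbf y-\mathbf r)+q_k(\mathbf r)\qquad\text{for all }\mathbf r\in\mathcal S_k\setminus\{\mathbf 0\}. \tag{3}
$$

If (3) holds for every $\mathbf y$, taking $\mathbf r=\mathbf y$ gives (2). Conversely, (2) makes $p_k$ finite on $\mathcal S_k$ and gives (3), because

$$
p_k(\mathbf y)\le p_k(\mathbf y-\mathbf r)+p_k(\mathbf r)<p_k(\mathbf y-\mathbf r)+q_k(\mathbf r).\qquad\square
$$

**Remark 2.** The equivalence between (3) and the recovery of a single $\mathbf y$ assumes neither ARP nor that the samples span their subspaces. If $p_k(\mathbf y)=+\infty$, then $\mathbf y$ has no MSPR and (3) fails, so both sides are false. The subspaces may also intersect, and (1) may have several solutions.

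### 3.3 Comparison with Prior Works

The earlier proofs are also elementary, and we share with them the vector $\mathbf r$ and the use of the triangle inequality. They begin with an optimal solution and extract $\mathbf r$ from it. We fix $\mathbf r$ first and minimize afterwards. This step is an equivalence, so it serves both directions at once. Table 2 compares the resulting proofs.

| Proof | Setting | Auxiliary lemmas | Arguments by contradiction | Named minimizers | Exact for one sample |
|---|---|---|---|---|---|
| [Elhamifar and Vidal, 2012] | block-sparse | 0 | 2 | 3 | × |
| [Wang, 2024] | multi-view | 2 | 3 | 3 | × |
| This paper | multi-view | 0 | 0 | 0 | ✓ |

Table 2: Proofs of Theorem 1 in each paper. All three use the attainment of finite minima. The last column records whether the proof also characterizes the recovery of an individual sample.

**Comparison to [Wang, 2024].** Wang uses a third atomic norm, that of the full data set. One lemma shows that atomic norms are monotone in the atomic set, and a second deduces that the third norm splits additively at an optimal solution. Sufficiency then takes two contradictions, one for $\mathbf r=\mathbf 0$ and one for $\mathbf r\ne\mathbf 0$. Necessity takes a third, with two auxiliary programs. In our proof the third norm never appears, and the splitting holds by definition once $\mathbf r$ is fixed. Necessity becomes the substitution $\mathbf r=\mathbf y$.

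**Comparison to [Elhamifar and Vidal, 2012].** This is the simplest earlier argument that we know, and it adapts to several views. For sufficiency, it takes a minimizer that uses wrong blocks and solves two restricted programs for their contribution. It then assembles a cheaper feasible point, contradicting optimality. A separate contradiction gives necessity. Criterion (3) replaces both arguments, and no solution has to be modified and then checked for feasibility and cost.

**Comparison to [Robinson *et al.*, 2019] and [Kaba *et al.*, 2021].** These works give exact single-view conditions through dual solutions and null vectors, respectively. The former includes an exact condition for one sample. Criterion (3) involves only the two norms already present in ARP, so no translation between conditions is needed.

**Relation to classical ideas.** Minimizing $p_k(\mathbf y-\mathbf r)+q_k(\mathbf r)$ over $\mathbf r$ is an infimal convolution [Rockafellar, 1970, Section 5]. Testing uniform recovery on a signal that makes the triangle inequality tight is the idea behind the nullspace property [Gribonval and Nielsen, 2003; Foucart and Rauhut, 2013, Chapter 4]. We use these ideas but no theorem from these sources.

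## 4 Application to Multi-view Subspace Clustering

Let $\mathbf a_1,\dots,\mathbf a_N$ be the multi-view samples, all nonzero. Multi-view sparse subspace clustering, as formulated in [Wang, 2024, Section 4], solves (1) for each $\mathbf y=\mathbf a_i$ with row $i$ constrained to be zero. From solutions $\mathbf C_1,\dots,\mathbf C_N$ it forms the affinities

$$
W_{ij}=\|\mathbf C_i(j,:)\|_2+\|\mathbf C_j(i,:)\|_2 .
$$

Call the method *subspace-preserving* if all $N$ programs have solutions and, for every choice of solutions, $W_{ij}=0$ whenever $i$ and $j$ belong to different classes. For $i\in\mathcal I_k$, define $p_{k,i}$ as $p_k$ with $\mathcal I_k\setminus\{i\}$ in place of $\mathcal I_k$.

**Theorem 2.** *The method is subspace-preserving if and only if, for all $k\in[K]$, $i\in\mathcal I_k$ and $\mathbf r\in\mathcal S_k\setminus\{\mathbf 0\}$,*

$$
p_{k,i}(\mathbf a_i)<p_{k,i}(\mathbf a_i-\mathbf r)+q_k(\mathbf r).
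$$

*Proof.* The affinities between different classes vanish exactly when every $\mathbf C_i$ is an MSPR. So the method is subspace-preserving exactly when each $\mathbf a_i$ is recovered from the data with sample $i$ removed. Apply (3) to those data. $\square$

**Remark 3.** Theorem 4 of [Wang, 2024] states that ARP for all the leave-one-out data sets is necessary and sufficient, and its proof establishes sufficiency. Necessity can fail. Take $V=1$ and the three classes $\{\pm\mathbf e_1,\pm\mathbf e_2\}$, $\{\pm\mathbf u\}$, $\{\pm\mathbf w\}$ in $\mathbb R^3$, each spanning its subspace, with $\mathbf u=(2,2,1)/3$ and $\mathbf w=(2,2,-1)/3$.

All samples are unit vectors. If $\mathbf a_i=\sum_{j\ne i}c_j\mathbf a_j$, taking the inner product with $\mathbf a_i$ gives $1\le\|\mathbf c\|_1$, with equality exactly when only the sample $-\mathbf a_i$ is used. The method is therefore subspace-preserving.

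However, $\mathbf y=\mathbf e_1+\mathbf e_2=\tfrac34(\mathbf u+\mathbf w)$ has $q_1(\mathbf y)\le\tfrac32<2=p_1(\mathbf y)$. Removing one sample changes neither norm, since its negative remains. Hence ARP fails for every leave-one-out data set.

## 5 Conclusions

Fixing the contribution of the other classes before minimizing reduces the recovery of a sample to criterion (3). Wang's theorem follows from it by one substitution and one triangle inequality. Applied to the data samples alone, the same criterion determines when multi-view sparse subspace clustering is subspace-preserving.
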